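# Poly-logarithmic Approximation for Maximum Node Disjoint Paths without Congestion in Sufficiently Tough Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chekuri and Ene gave a poly-logarithmic approximation for the Maximum Node Disjoint Paths (MNDP) problem when each node may lie on a constant number of paths. One step of their proof replaces edge connectivity by the toughness of an auxiliary graph. We ask whether toughness of the input graph makes the congestion unnecessary, and we show that it does. There is an absolute constant $\tau_0$ and a randomized polynomial time algorithm that routes $\mathrm{OPT}/\mathrm{poly}\log n$ pairs on node-disjoint paths in every $\tau_0$-tough graph with $n$ nodes. Here OPT is the value of the multicommodity flow relaxation. This is a node analogue of the theorem of Rao and Zhou on edge-disjoint paths, with a constant in place of their poly-logarithmic connectivity threshold. Neither toughness 2 nor any constant node connectivity gives such a bound.

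## 1 Introduction

An instance of MNDP is an undirected graph $G$ on $n$ nodes together with a set of source-sink pairs. We wish to connect as many pairs as possible by paths that share no node. The natural flow relaxation has integrality gap $\Theta(\sqrt n)$ [17, 21]. Even in grids, there is no $2^{\log^{1-\varepsilon}n}$-approximation unless NP has randomized quasi-polynomial time algorithms [13]. Building on Chuzhoy's work on edge-disjoint paths [12], Chekuri and Ene [8] showed that the gap becomes poly-logarithmic if each node may be used by 51 paths.

For edge-disjoint paths there is a second way to remove the gap. Rao and Zhou [24] obtained a poly-logarithmic approximation with no congestion in graphs of edge connectivity $\Omega(\log^5 n)$. Chekuri and Ene remark that this method does not extend easily to nodes. In fact the literal analogue is false, since adding a few universal nodes raises the node connectivity and hardly changes the optimum.

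Their own proof suggests another hypothesis. Where Chuzhoy uses edge connectivity to find a low-degree spanning tree, they use *toughness*. A graph is $\tau$-tough [15] if deleting any set $Z$ of nodes leaves at most $\max\{1,|Z|/\tau\}$ components. We show that toughness also gives a node version of the Rao–Zhou theorem, and that a constant suffices.

**Theorem 1.1.** *There is a constant $\tau_0$ and a randomized polynomial time algorithm with the following guarantee. Given an* MNDP *instance in a $\tau_0$-tough graph on $n$ nodes, with high probability it routes $\mathrm{OPT}/\mathrm{poly}\log n$ pairs on node-disjoint paths, where* OPT *is the value of the flow relaxation.*

No bound on the degrees is assumed. We know of no earlier guarantee for this class beyond those for general graphs. The constant $\tau_0$ and the exponents are very large, and we have not tried to reduce them.

Suppose that $G$ is $\kappa$-connected and has no induced $K_{1,r}$. If $G-Z$ is disconnected, each component has at least $\kappa$ neighbors in $Z$, and each node of $Z$ is adjacent to at most $r-1$ components. Hence $G$ is $\kappa/(r-1)$-tough.

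**Corollary 1.2.** *The guarantee of Theorem 1.1 holds in $(r-1)\tau_0$-connected graphs with no induced $K_{1,r}$. In particular it holds in $2\tau_0$-connected claw-free graphs and in $5\tau_0$-connected unit disk graphs.*

The special case of line graphs gives the conclusion of Rao and Zhou at edge connectivity $2\tau_0$ (see Section 6). The next proposition limits how far Theorem 1.1 can be strengthened.

**Proposition 1.3.**

1. *The integrality gap is $\Omega(\sqrt n)$ on 2-tough planar graphs.*
2. *For every constant $\kappa$, the gap is $\Omega(\sqrt n)$ on $\kappa$-connected graphs.*
3. *For every constant $\tau$ there is an $\varepsilon>0$ such that* MNDP *on $\tau$-tough graphs has no $O(\log^\varepsilon n)$-approximation, unless $NP\subseteq ZPTIME(n^{\mathrm{poly}\log n})$.*

### 1.1 High-level Overview of Algorithm and Technical Contribution

We split the graph into a constant number of disjoint layers, each of which preserves all flows up to a poly-logarithmic factor. Path systems that would overlap in [8] are then placed in different layers. A random partition of the nodes does not do this: a long chain of constant-size cliques can be very tough, yet a random sample of its nodes is disconnected.

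**A sparse backbone:** Toughness is used only in the first step. It yields a weighted subgraph in which every node has weighted degree at most 2, while every cut with two large sides has weight at least a large constant. This property survives a well-linked decomposition in the style of [9, 24].

**Building the layers:** This is the main step. We contract highly connected clusters with small boundary, each of which can carry a constant number of disjoint paths. As in [12], the contraction is improved whenever a later step fails; Andrews [3] also used contraction to raise the minimum cut. Small sets of the contracted graph expand, but too weakly for the usual percolation argument [5]. We therefore use an exploration that takes a step only if it dominates many new nodes, an idea related to Sapozhenko's method [26]. It finds large monochromatic components near every node. Sprinkling [1, 2] joins them into layers.

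**Routing in the layers:** The good clusters of [8] found in different layers are unrelated to each other. We align them by flows and Hall's theorem, and obtain an expander as a minor.

**Other Related Work:** Chuzhoy and Li [14] reduced the congestion for edge-disjoint paths to 2. Kawarabayashi and Kobayashi [19] gave an $O(\log n)$-approximation for that problem in 4-edge-connected planar graphs. The link between toughness and low-degree trees is due to Win [28]. Joining a random dominating set by paths of length three is a device of Censor-Hillel, Ghaffari and Kuhn [6]. The closest result to our layering step is by Christoph, Hunter and Sudakov [11]. They show that sampling the nodes of a $\tau$-tough graph at rate $p$ leaves toughness $\Omega(p^2\tau)$, provided that $p^2\tau=\omega(\log n)$. A proof of Chvátal's conjecture that constant toughness forces a Hamilton cycle was recently announced [29]; we do not use it.

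**Organization:** Section 2 lists the tools that we need. Section 3 proves Theorem 1.1 from two structural theorems, which are proved in Sections 4 and 5. Section 6 proves Proposition 1.3.

## 2 Preliminaries and Setup

Throughout, $n$ is the number of nodes of the input graph and is assumed to be large. The symbol $\Lambda$ denotes a quantity bounded by a fixed power of $\log n$, and its value may change between occurrences. We write $\delta(X)$ for the set of edges leaving $X$. The endpoints of the pairs are called *terminals*.

**LP relaxation:** Assign a flow $f(P)\ge0$ to each path $P$ that joins a pair, so that every node carries at most one unit. OPT is the maximum total flow, and it can be computed in polynomial time.

**Flows and well-linked sets:** A *demand vector* is a function $b$ on the nodes with sum zero. It can be routed as a single-commodity flow with edge congestion $C$ iff $|b(X)|\le C|\delta(X)|$ for all $X$.

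A set $T$ is *$\alpha$-well-linked* if $|\delta(X)|\ge\alpha\min\{|T\cap X|,|T\setminus X|\}$ for all $X$. Equivalently, every demand vector on $T$ with entries in $[-1,1]$ can be routed with congestion $1/\alpha$. The set $T$ is *node-well-linked* if any two subsets of equal size $r$ are joined by $r$ node-disjoint paths. Both properties pass to subsets.

**Lemma 2.1.** *Let $U_1,\dots,U_r,W_1,\dots,W_r$ be disjoint sets of size $N$ in a graph of maximum degree $\Delta$. Suppose that the demand vector equal to $1$ on $\bigcup U_j$ and $-1$ on $\bigcup W_j$ can be routed with congestion $C$. Then we can find node-disjoint paths such that exactly $\lfloor N/(C\Delta)\rfloor$ start in each $U_j$, and as many end in each $W_j$.*

**Proof:** After division by $C\Delta$, the flow respects unit node capacities. Apply the integrality of maximum flows. □

**Theorem 2.2** ([7, Theorem 2.11]). *Given an $\alpha$-well-linked set $T$, with $\alpha\le 1$, in a connected graph of maximum degree $\Delta$, one can find in polynomial time a node-well-linked subset of size $\alpha|T|/\mathrm{poly}(\Delta,\log n)$.*

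**Expanders:** In each round of the cut-matching game, the cut player bisects a fixed set of $w$ nodes, and the opponent adds a perfect matching across the bisection.

**Theorem 2.3** ([20, 23, 24]). *The cut player has an efficient strategy that, with constant probability, produces a graph of edge expansion $\Omega(1)$ in $\gamma(w)=\Theta(\log^2w)$ rounds. Given any partition of the nodes of this graph into pairs, one can efficiently route $w/\mathrm{poly}\log w$ pairs on node-disjoint paths.*

We take $\gamma(\cdot)$ to be nondecreasing.

**Good clusters:** We use two results of Chekuri and Ene. The first is [8, Theorem 3.2], applied after attaching a leaf to each node of $X$ and followed by Theorem 2.2.

**Theorem 2.4** ([8]). *Let $H$ have maximum degree $\Delta$. Let $X$ be node-well-linked, with $|X|$ even and at least a sufficiently large $\mathrm{poly}(\Delta,\log n)$, and put $\gamma=\gamma(|X|/2)$. In randomized polynomial time one can find disjoint node sets $S_1,\dots,S_\gamma$ and subsets $B_j\subseteq S_j$ of size $|X|/\mathrm{poly}(\Delta,\log n)$. Each $B_j$ is node-well-linked in $H[S_j]$ and is joined to $X$ by $|B_j|$ node-disjoint paths.*

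**Theorem 2.5** ([8, Theorem 5.2]). *Let $X_1,\dots,X_\gamma$, with $\gamma\ge7$, be disjoint sets of size $N$, any two of which are joined by $N/6$ node-disjoint paths. In polynomial time one can find a tree on $\{1,\dots,\gamma\}$ of maximum degree at most 10 and, for each tree edge $ij$, a bundle of $\lfloor N/(6\gamma^4)\rfloor$ paths from $X_i$ to $X_j$. All these paths are node-disjoint.*

In [8] the second result is stated for the boundaries of good clusters, but its proof uses only the hypotheses above.

**Further tools:**

**Theorem 2.6.**

1. ([16]) *For even $d$, a $d$-tough graph with more than $d$ nodes has a $d$-regular spanning subgraph.*
2. ([18]) *If the minimum cut has weight $a>0$, there are $n^{O(b/a)}$ cuts of weight at most $b$.*
3. ([27, 25]) *In a $10r$-connected graph, any $r$ disjoint pairs can be joined by node-disjoint paths. For fixed $r$, the paths can be found in polynomial time.*
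4. ([10]) *Suppose that every node of a graph can simultaneously send one unit of flow to a set of sinks, with each node carrying at most $C$ units. Then one can efficiently partition the nodes into connected sets of size $O(C\log n)$, each containing exactly one sink.*

The last statement is the confluent flow theorem with unit demands.

## 3 Layers and the Routing Algorithm

### 3.1 Reduction to well-linked backbones

Let $\sigma$ be a large constant, subject to lower bounds that appear in Section 5. Let $\mu=1/(C\log n)$, where $C$ is a large constant.

**Definition 3.1.** *A simple graph on node set $V$ with edge weights $x$ is a* $c$-backbone *if:*

- *(B1) every edge has weight at least $\mu$, and $x(\delta(v))\le2$ for every node $v$;*
- *(B2) any set of at most $\sigma$ edges with a common endpoint has weight at most $1/64$;*
- *(B3) $x(\delta(X))\ge c\min\{|X|,|V\setminus X|,\sigma\}$ for all $X\subseteq V$.*

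**Theorem 3.2.** *For each $\sigma$ there is a constant $\tau_0$ such that the following holds. Given a $\tau_0$-tough instance with $\mathrm{OPT}\ge\log^2n$, we can find in randomized polynomial time node-disjoint subgraphs and $\Omega(\mathrm{OPT}/\log n)$ pairs with distinct terminals. Each of these pairs is connected within one subgraph. Each subgraph with at least $\sigma$ nodes is a $1/16$-backbone, and its set $T$ of terminals satisfies*

$$x(\delta(X))\ge\min\{|T\cap X|,|T\setminus X|\}/\Lambda\quad\text{for all }X.\tag{1}$$

### 3.2 Stacks

**Definition 3.3.** *A* stack *consists of connected graphs $H_1,\dots,H_{25}$, called* layers*, on a common node set $J$. The layers have maximum degree at most $\Lambda$. Every demand vector that can be routed with congestion 1 in one layer can be routed with congestion $\Lambda$ in every layer.*

*The* stack graph *is the disjoint union of the layers, together with a* hub *for each $a\in J$ that is adjacent to the 25 copies of $a$.*

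**Theorem 3.4.** *Consider a $1/16$-backbone with $k$ pairs whose terminals are distinct and satisfy (1). Suppose that $k$ exceeds a sufficiently large power of $\log n$. In randomized polynomial time we can either route $k/\Lambda$ pairs on node-disjoint paths, or find a stack and $k/\Lambda$ pairs with the following properties.*

- *The terminals of these pairs are represented by distinct elements of $J$, which form a $1/\Lambda$-well-linked set in every layer.*
- *Node-disjoint paths between the corresponding hubs of the stack graph can be converted efficiently into node-disjoint paths for the same pairs in the backbone.*

### 3.3 Routing in a stack

**Theorem 3.5.** *Suppose that a stack has $k$ pairs on distinct elements of $J$, and that their terminals are $1/\Lambda$-well-linked in every layer. In randomized polynomial time we can join the hubs of $k/\Lambda$ pairs by node-disjoint paths in the stack graph.*

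**Proof:** If $k$ is at most a suitable power of $\log n$, route one pair. Otherwise, apply Theorem 2.2 twelve times to get a set $X$ of terminals that is node-well-linked in $H_1,\dots,H_{11}$ and $H_{23}$. We may assume that $|X|\ge k/\Lambda$ is even. Put $\gamma=\gamma(|X|/2)$.

For $1\le h\le11$, Theorem 2.4 gives sets $B_j^h\subseteq S_j^h$ in $H_h$. Greedily shrink the sets $B_j^h$ and choose $X_1,\dots,X_\gamma\subseteq X$ so that these $12\gamma$ sets are pairwise disjoint, have a common size at least $k/\Lambda$, and have total size at most $k/2$. At least $k/2$ pairs avoid all of them; call these pairs *free*.

*Aligning the clusters.* For $h=1,\dots,11$ we do the following. Let $N$ be the current common size of the sets $X_j$, and shrink each $B_j^h$ to size $N$. Each $B_j^h$ is linked to the well-linked set $X$ in $H_h$. So the unit demands from $\bigcup X_j$ to $\bigcup B_j^h$ can be routed with congestion $\Lambda$ in $H_h$, and hence in $H_{11+h}$. Lemma 2.1 gives disjoint paths in $H_{11+h}$, with $N'\ge N/\Lambda$ starting in each $X_j$ and $N'$ ending in each $B_j^h$.

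These paths define an $N'$-regular bipartite multigraph on $\gamma+\gamma$ nodes. Delete every class of fewer than $N'/\gamma^2$ parallel edges. This deletes fewer than $N'$ edges in total, so Hall's condition still holds. After relabeling the clusters, at least $N'/\gamma^2$ paths join $X_j$ to $B_j^h$ for each $j$. Keep $\lceil N'/\gamma^2\rceil$ of them, and replace $X_j$ by their starting points.

The $h$-th *router* of $X_j$ consists of these paths, the hubs of their ends in $B_j^h$, and $H_h[S_j^h]$. Through it, the hubs of any two disjoint equal-size subsets of $X_j$ can be joined by disjoint paths. This remains true when $X_j$ shrinks further. At the end, the sets $X_j$ have a common size $N\ge k/\Lambda$, and the $11\gamma$ routers are pairwise disjoint.

*Connecting the clusters.* Apply Theorem 2.5 in $H_{23}$. At most half of $X_1$ consists of ends of the resulting paths. Choose disjoint sets $X',X''$ of size $\lfloor N/4\rfloor$ from the rest of $X_1$. By Lemma 2.1, we can link the sources of $k/\Lambda$ free pairs to $X'$ in $H_{24}$. We then link a $1/\Lambda$ fraction of their sinks to $X''$ in $H_{25}$. Keep $w/2\ge k/\Lambda$ pairs with both ends linked, where $2w$ is at most the size of a bundle.

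Take a walk around the tree that starts at 1, visits every node between one and ten times, and uses each edge at most twice. Give each step its own $w$ paths from the appropriate bundle. At each visit to $j$, except at the end of the walk, join the $w$ arriving paths to the $w$ departing paths through an unused one of the first ten routers of $X_j$. At the start of the walk, the arriving paths are those from the terminals. We obtain $w$ node-disjoint paths. Each starts at the hub of a terminal and contains a hub of every $X_j$.

*Embedding the expander.* Play the cut-matching game on these $w$ paths, finding the matching of round $j$ in the eleventh router of $X_j$. Since $w\le|X|/2$, there are enough routers. With constant probability we obtain an expander as a minor of the stack graph, with one terminal in each branch set. Theorem 2.3 routes $w/\Lambda$ pairs in it. Repetition makes the success probability high. □

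**Proof of Theorem 1.1:** If $\mathrm{OPT}<\log^2n$, route one pair. Otherwise apply Theorem 3.2. In each subgraph that has a pair, but too few pairs for Theorem 3.4, route one of them. In the subgraphs with more pairs, apply Theorems 3.4 and 3.5. A $1/\Lambda$ fraction of the pairs of each subgraph is routed, and the subgraphs are disjoint. □

## 4 Proof of Theorem 3.2 on backbones

Let $d$ be an even constant that is large in terms of $\sigma$. Put $\varepsilon=d^{-1/2}$ and $\tau_0=(d+1)/\varepsilon$. By Theorem 2.6(1), $G=(V,E)$ has a $d$-regular spanning subgraph $B$, which a matching algorithm can find.

**Lemma 4.1.** *In polynomial time we can find $z:E\to\mathbb R_{\ge0}$ such that $z(\delta(v))\le10^{-3}$ for all $v$, and $z(\delta(X))\ge\sigma$ whenever $|X|,|V\setminus X|\ge d/2$.*

**Proof:** The cut constraints can be separated by computing minimum cuts between all pairs of disjoint sets of size $d/2$. So it is enough to prove feasibility. By LP duality, it suffices to find, for every $y:V\to\mathbb R_{\ge0}$, a vector $z$ that satisfies the cut constraints and has $\sum_vy_vz(\delta(v))\le10^{-3}y(V)$.

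Sample each node independently with probability $\varepsilon$. Let $S$ consist of the sampled nodes and the nodes with no sampled neighbor in $B$. Each node lies in $S$ with probability at most $\varepsilon+(1-\varepsilon)^d\le2\varepsilon$. Put $\pi(v)=v$ for $v\in S$. For every other $v$, let $\pi(v)\in S$ be a neighbor of $v$ in $B$.

Each edge $uv$ gives a walk $\pi(u),u,v,\pi(v)$, which we call a *link*. Its *price* is the largest value of $y$ on it. The links form a connected multigraph on $S$. Take a spanning tree of minimum price.

For $\theta\ge0$, let $Z=\{v:y_v>\theta\}$ and $Z'=Z\cup\pi^{-1}(Z)$. Then $|Z'|\le(d+1)|Z|$, so $G-Z'$ has at most $\max\{1,\varepsilon|Z|\}$ components. This graph contains $S\setminus Z$, and its edges give links of price at most $\theta$. Hence the tree has at most $|S\cap Z|+\varepsilon|Z|$ links of price above $\theta$. Integrating over $\theta$ shows that its expected price is at most $3\varepsilon y(V)$.

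Let $z_e$ be $2\sigma$ times the expected number of uses of $e$ by the links of the tree. A link has at most three edges, so
$$\sum_vy_vz(\delta(v))\le2\sigma\cdot6\cdot3\varepsilon y(V)\le10^{-3}y(V).$$
If both sides of a cut have at least $d/2$ nodes, then both meet $S$ with probability at least $1-2e^{-\varepsilon d/2}\ge1/2$. In that case the tree crosses the cut. So the cut has $z$-weight at least $\sigma$. □

**The backbone:** Take an optimal LP solution $f$. Each pair independently chooses at most one path, choosing $P$ with probability $f(P)$. With high probability we obtain at least $\mathrm{OPT}/2$ paths, with node congestion at most $c_0=O(\log n)$. Greedily keep $k'=\Omega(\mathrm{OPT}/\log n)$ of them with distinct endpoints.

Add weight $1/d$ on the edges of $B$ to $z$. A set $X$ with $|X|\le d/2$ receives boundary weight at least $|X|/2$ from $B$. In particular, the minimum cut is now at least $1/2$. Round each $z_e$ independently to an adjacent multiple of $\mu$, preserving its expectation. A cut of weight $b$ loses more than half its weight with probability at most $e^{-b/(8\mu)}$. By Theorem 2.6(2), with high probability no cut does. Also with high probability, the rounded $z$ has weight at most $1/500$ at every node.

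Finally, add $\mu$ to each edge of the $k'$ paths. For a large enough constant in the definition of $\mu$, this adds at most $2c_0\mu\le1/500$ at any node. Since $\sigma/d\le1/500$, the support of the resulting weights $x$ is a $1/2$-backbone. It contains the $k'$ paths.

**The decomposition:** We maintain a partition of $V$ into pieces, starting from $\{V\}$. A pair is *live* while its path lies in one piece. Put $\alpha=\mu/(8c_0\log_2 n)$. Apply the following operations to unfrozen pieces $D$ for as long as possible.

- (a) Run an $O(\log n)$-approximation for sparsest cut [22] with respect to the live terminals of $D$. Split $D$ along the cut if its weight is at most $\alpha$ times the smaller number of live terminals on a side.
- (b) If some $X\subseteq D$ with $|X|\le|D|/2$ has $x(X,D\setminus X)<\min\{|X|,\sigma\}/16$, split off $X$. If $|X|<\sigma$, freeze $X$.

As $\sigma$ is constant, (b) can be tested by enumeration and minimum cuts. At the end, every unfrozen piece induces a $1/16$-backbone whose live terminals satisfy (1). It remains to count the live pairs.

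Let $W$ be the total weight cut, and let $\Psi=\sum_D\min\{|D|,|V\setminus D|,\sigma\}$ over the final pieces. Property (B3) gives $\Psi\le4W$. The frozen pieces have total size at most $\Psi$. If there are $r\ge1$ operations (b) with $|X|\ge\sigma$, then at least $r+1$ of their sides are pairwise disjoint. The final pieces within each such side contribute at least $\sigma$ to $\Psi$, so $\sigma r\le\Psi$. Thus the operations (b) cut weight at most $2\Psi/16\le W/2$.

Charge each operation (a) to the live terminals on the side that has fewer of them. A terminal is charged at most $\log_2n$ times. Therefore $W\le4\alpha k'\log_2n$, and at most $c_0W/\mu\le k'/2$ pairs cease to be live. □

## 5 Proof of Theorem 3.4 on building a stack

In this section $G$ denotes the given backbone. Put $c=1/16$ and $A=130$. Let $R$ be a poly-logarithmic parameter, fixed in Subsection 5.3, and put $L=R^3$. A node set is *small* if it contains at most half of the terminals.

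### 5.1 Contracting clusters

We maintain a partition of the nodes into *parts*, initially singletons. The *volume* of a part $P$ is $x(\delta(P))$. The volume $\mathrm{vol}(X)$ of a set of parts is the sum of their volumes. We identify a set of parts with its union.

Each part is a singleton or a *cluster*. A cluster is a small set of at least $\sigma$ nodes that induces a 270-connected graph and has volume at most $AL$. Let $\Gamma$ be the multigraph obtained by contracting the parts. We will use the following facts.

- By (B1), $\Gamma$ has maximum degree at most $\Lambda$.
- By (B3), every part has volume at least $c$, and every cluster has volume at least $c\sigma$.
- By (1), every part has at most $\Lambda$ terminals. Since $k$ is large, all the sets of poly-logarithmically many parts considered below are small.

**Lemma 5.1.** *A small set $X$ can be partitioned efficiently into singletons and 270-connected sets of size at least $\sigma$, with total volume at most $129\,x(\delta(X))$.*

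**Proof:** Start with $U=X$ and apply the following rules, giving priority to the first. Removed nodes become singletons.

1. Remove a node whose edges to $U$ have weight at most $c/4$.
2. Remove a set of fewer than 270 nodes that disconnects a component of $G[U]$.

When the first rule does not apply, (B2) shows that every node of $U$ has more than $\sigma$ neighbors in $U$. So the final components are 270-connected and have more than $\sigma$ nodes. Also, each use of the second rule creates at least two components with at least $\sigma/2$ nodes each.

Suppose the rules are used $r_1$ and $r_2$ times. Every node has weighted degree at least $c$, so the first rule lowers $x(\delta(U))$ by at least $c/2$. The second raises it by at most 540. At the end,
$$Q:=x(\delta(U))+cr_1/2\le x(\delta(X))+540r_2.$$

The components created by the second rule form a laminar family with at least $r_2$ minimal members. Each minimal member either contains a final component or is removed entirely by the first rule. In both cases it contributes at least $c\sigma/4$ to $Q$. For large $\sigma$, this gives $540r_2\le Q/2$, and so $Q\le2x(\delta(X))$. The total volume is at most
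$$x(\delta(U))+2r_1+540r_2\le64Q+Q/2\le129\,x(\delta(X)).\qquad\square$$

Consider the following condition:
$$x(\delta(X))\ge\min\{L,\ \mathrm{vol}(X)/A\}\quad\text{for every small set }X\text{ of parts}.\tag{2}$$
Given a violating set $X$, we repartition it by Lemma 5.1. The new parts are singletons or clusters, and the total volume drops by at least $c$. This can happen only $O(n)$ times. We assume (2) for now, and explain at the end how the algorithm avoids testing it in full.

**The coloring:** Each node of $G$ independently receives a uniform color from $\{0,\dots,26\}$, and is independently declared *early* with probability $1/2$. Put $p=1/54$.

Define a graph $\widehat G$ as follows. A cluster $P$ has 27 pairwise adjacent copies $(P,i)$, one for each color. A singleton $P$ has only the copy $(P,i)$ for its own color $i$. A node $u\in P$ of color $i$ is *represented* by $(P,i)$. Each edge of $G$ between different parts gives an edge between the representatives of its ends.

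**Lemma 5.2.** *Node-disjoint paths in $\widehat G$ that join the representatives of some pairs can be converted efficiently into node-disjoint paths in $G$ for those pairs.*

**Proof:** For each path, list its source, the ends of the edges of $G$ that it uses, and its sink. Consecutive entries are adjacent or lie in the same part. Different lists are disjoint, since each node has only one representative. At most 27 lists meet any cluster.

Shortcut each list so that it meets each part in at most two nodes, which are consecutive. In each cluster, delete the nodes at which a list meets it only once, and join the remaining pairs by Theorem 2.6(3). □

### 5.2 Growing monochromatic components

Fix a color $i\ge1$, and call a node *open* if it is early and has color $i$. Let $\Gamma_i$ be the subgraph of $\Gamma$ formed by the clusters, the open singletons, and the edges whose two ends in $G$ are open. A part is *$i$-deep* if it lies in a component of $\Gamma_i$ of volume at least $R$.

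**Lemma 5.3.** *There is a constant $\beta>0$, independent of $\sigma$, with the following property. Let $W$ be a fixed set of at most $R$ parts, and let $w\le\min\{\mathrm{vol}(W),R\}$. The probability that $W$ has no $i$-deep part is at most $e^{-\beta w}/\beta$.*

**Proof:** We run a sequence of trials. A trial tests the nodes of a path, and it succeeds if all of them are open. Let $Y$ be the set of nodes tested so far, and let $O$ be the set of nodes of successful trials. A cluster is *reached* if it belongs to $W$ or meets $O$. Let $D$ consist of the nodes of $W$, the nodes of reached clusters, and the nodes in or adjacent to $O$.

A trial may use any path in $G-Y$ that starts in $D$, has at most four nodes, and ends either

- in an unreached cluster, or
- at a singleton with at least $\sigma$ singleton neighbors outside $D$.

We stop when no such path exists, or after $N_{\max}=\lceil2R^2/(cp^4)\rceil$ trials.

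Each trial succeeds with conditional probability at least $p^4$. Put $K=520A$ and $\beta=p^4/(8K)$. By Chernoff and union bounds, the following holds except with probability $e^{-\beta w}/\beta$:

$$\text{for every }N\ge w/K,\text{ if }N\text{ trials are made, more than }p^4N/2\text{ of the first }N\text{ succeed.}\tag{3}$$

Assume (3). Each success increases the number of parts that meet $O$, and all these parts are connected to $W$ in $\Gamma_i$. If $N_{\max}$ trials are made, they have total volume at least $R^2$. Since $|W|\le R$, some part of $W$ is then $i$-deep.

Suppose instead that we stop after $N<N_{\max}$ trials, of which $N_s$ succeed. Measure distances from $D\setminus Y$ in $G-Y$. No node within distance 3 lies in an unreached cluster. Hence the nodes at distances 1, 2 and 3 are singletons outside $D$.

Let $F$ be the set of nodes at distance exactly 2. A node of $F$ has fewer than $\sigma$ neighbors outside $Y$, since otherwise another trial is available. By (B2) and (B3), its edges to $Y$ have weight at least $c/2$. Thus $|F|\le4|Y|/c=64|Y|$.

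Let $X$ consist of the reached clusters, the singletons in $D$, and the singletons at distance 1. It has at most $\Lambda$ parts, so it is small. Every edge leaving $X$ has an end in $Y\cup F$, and $|Y|\le4N$. Therefore
$$x(\delta(X))\le2|Y|+2|F|\le520N<L.$$
By (2), $\mathrm{vol}(X)\le KN$.

On the other hand, $X$ contains $W$, and each success adds to $X$ a new cluster or $\sigma$ new singletons. So $N\ge w/K$ and $c\sigma N_s\le KN$. For $\sigma\ge2K/(cp^4)$, this contradicts (3). □

### 5.3 Each color preserves all flows

Choose $\lambda=\Theta(\log n)$ with $e^{-\beta\lambda}/\beta\le n^{-10}$. Let $\ell=O(\log\log n)$ be the least integer with $c(1+1/A)^\ell\ge\lambda$.

Before coloring, we choose disjoint sets of parts called *seeds*. Each part of volume at least $\lambda$ is a seed. Among the other parts, take a maximal family of disjoint sets that have volume in $[\lambda,2\lambda]$ and are spanned by trees of depth at most $\ell$ in $\Gamma$. These can be found by breadth-first search. By maximality, every tree of depth at most $\ell$ that avoids the seeds has volume less than $\lambda$.

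By (2), a ball in $\Gamma$ of volume less than $\lambda$ grows in volume by a factor of at least $1+1/A$ when its radius increases by one. So every ball of radius $\ell$ has volume at least $\lambda$, and therefore meets a seed. Take a breadth-first forest from the union of the seeds. It has depth at most $\ell$, and each subtree rooted outside the seeds has volume less than $\lambda$.

By Lemma 5.3, with high probability every seed has an $i$-deep part. Condition on the set of open nodes for color $i$. Direct the forest towards the seeds, and direct the tree of each seed towards one of its $i$-deep parts. The *route* of a part follows these directions until it first meets an $i$-deep part. It has at most $3\ell$ edges. Any one edge lies on the routes of parts of total volume $O(\lambda^2/\mu)$.

The *connector* of an edge $PP'$ of $\Gamma$ is the set of ends, in $G$, of this edge and of the edges on the routes of $P$ and $P'$. It has at most $\ell'=12\ell+2$ nodes. By (B1), each node lies in at most $\rho$ connectors, for some fixed $\rho=\Theta(\lambda^2/\mu^3)$. An edge is *usable* if its whole connector has color $i$. Under our conditioning, the nodes have color $i$ independently, each with probability at least $p$. Put
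$$q=p^{\ell'},\qquad\theta=\frac{q}{2\rho\ell'},\qquad R=\left\lceil\frac{C'\log n}{\theta}\right\rceil,$$
where $C'$ is a large constant. Note that $1/q$ and $1/\theta$ are poly-logarithmic and do not depend on $R$.

Let $G_i$ be the following subgraph of $\Gamma$. Its nodes are the parts for which all ends of edges on the route have color $i$; this includes the $i$-deep parts. Its edges are those between such parts whose two ends have color $i$. The map $P\mapsto(P,i)$ places the graphs $G_i$ disjointly in $\widehat G$.

**Lemma 5.4.** *With high probability, every demand vector on $V(G_i)$ that can be routed with congestion 1 in $\Gamma$ can be routed with congestion $\Lambda$ in $G_i$.*

**Proof:** By cutting spanning trees, partition the $i$-deep parts into sets that are connected in $\Gamma_i$ and have volume between $R$ and $\Lambda$. Extend each set to a *cell* by adding the parts whose routes end in it. The cells partition $V(\Gamma)$ and have volume at most $\Lambda$. Each cell induces a connected subgraph of $G_i$.

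Contract the cells in $\Gamma$. By (2), every cut of the resulting multigraph has at least $R/A$ edges. A cut with $N$ edges contains at least $N/(\rho\ell')$ edges with pairwise disjoint connectors. These are usable independently, each with probability at least $q$. So the cut has fewer than $\theta N$ usable edges with probability at most $e^{-\theta N/4}$. There are $n^{O(N/R)}$ cuts with $N$ edges. By the choice of $R$, with high probability a $\theta$ fraction of every cut is usable.

Now let $S\subseteq V(G_i)$ and $r=|\delta_{G_i}(S)|$. At most $r$ cells meet both $S$ and $V(G_i)\setminus S$; call them *split*. Let $X_0$ be the union of the cells whose nodes in $G_i$ all lie in $S$. Each usable edge leaving $X_0$ either belongs to $\delta_{G_i}(S)$ or touches a split cell. Hence $|\delta_\Gamma(X_0)|\le\Lambda r$.

The set $X=X_0\cup S$ differs from $X_0$ only in split cells, so $|\delta_\Gamma(X)|\le\Lambda r$ as well. Also $X\cap V(G_i)=S$. For a demand vector $b$ as in the statement, it follows that $|b(S)|=|b(X)|\le\Lambda r$. □

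### 5.4 Joining the colors

Before coloring, we also choose parts called *anchors*, each with a set of parts called its *star*. Every cluster $P$ is an anchor with star $\{P\}$. Among the singletons adjacent to no cluster, take a maximal family with disjoint closed neighborhoods. These are anchors too, and the star of each is its set of neighbors.

The stars are disjoint. By (B2) and (B3), each has volume at least $c\sigma$. Every part is within distance 2 of an anchor in $\Gamma$.

Let $J$ be the set of anchors $a$ such that $(a,0)$ is a node of $\widehat G$ and, for every $1\le i\le26$, the star of $a$ contains an $i$-deep part $a_i$. Then $(a,0)$ is adjacent to $(a_i,i)$ in $\widehat G$.

**Lemma 5.5.** *With high probability, all parts can simultaneously send one unit of flow to $J$ with congestion $\Lambda$ in $\Gamma$.*

**Proof:** Let $N$ be a large constant times $\log n$. By cutting a spanning tree, partition $\Gamma$ into connected blocks of at most $\Lambda$ parts, each large enough to have $N$ anchors within distance 2. Fix $N$ such anchors for each block. It suffices to show that one of them lies in $J$, since the block can then send its flow there.

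Each anchor has a copy of color 0 independently with probability at least $2p$. So with high probability at least $pN$ of them do.

Say that an anchor *fails* for $i$ if its star has no $i$-deep part. Apply Lemma 5.3 to the union of the stars of $\lceil pN/26\rceil$ anchors, and take a union bound over their choice. The probability that at least $pN/26$ anchors fail for $i$ is at most
$$2^Ne^{-\beta c\sigma pN/26}/\beta.$$
Since $\beta$ does not depend on $\sigma$, this is at most $2^{-N}/\beta$ for large $\sigma$. Hence, with high probability, fewer than $pN$ anchors fail for some color. □

**Proof of Theorem 3.4:** Each $a\in J$ is equal or adjacent to $a_i$, and degrees are at most $\Lambda$. So demands can be moved between $a$ and $a_i$ at a cost of a factor $\Lambda$ in congestion. By Lemmas 5.4 and 5.5, all nodes of $G_i$ can send one unit to $\{a_i:a\in J\}$ within $G_i$, with node congestion $\Lambda$. Theorem 2.6(4) partitions $G_i$ into connected sets $V_i(a)\ni a_i$ of size at most $\Lambda$.

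Contract these sets to obtain a graph $H_i$ on $J$ of maximum degree at most $\Lambda$. By Lemma 5.4, flows between elements of $J$ transfer from $\Gamma$ to $H_i$ with a loss of $\Lambda$ in congestion. In particular, $H_i$ is connected. Flows also transfer back with a loss of $\Lambda$, since the contracted sets are connected and have volume at most $\Lambda$. Thus $H_1,\dots,H_{25}$ is a stack. Its stack graph is a minor of $\widehat G$, in which the hub of $a$ has the branch set formed by $(a,0)$ and $V_{26}(a)$.

*The terminals.* Call a pair *attached* if both terminals have color 26 and both of their parts lie in $G_{26}$. Given the open nodes for color 26, this requires at most $\ell'$ specified nodes to have that color. So each pair is attached with probability at least $q$. With probability at least $q/2$, at least $qk/2$ pairs are attached.

Each set $V_{26}(a)$ contains at most $\Lambda$ terminals. We can therefore choose $k/\Lambda$ attached pairs so that no set contains terminals of two of them. If at least half of these pairs have both terminals in one set, route those pairs by Lemma 5.2.

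Otherwise, keep the remaining pairs, and represent a terminal in $V_{26}(a)$ by $a$. Demands on the representatives can be moved to the terminals through the disjoint sets $V_{26}(a)$. By (1), the representatives are $1/\Lambda$-well-linked in $\Gamma$, and hence in every layer. Lemma 5.2 gives the required conversion of paths.

*Removing assumption (2).* The proof needs (2) only for the following sets, all of which the algorithm can compute:

- the balls used to show that every part is near a seed;
- the small side of a minimum cut after contracting the cells, for each color;
- the set $X$ at the end of the exploration in Lemma 5.3, run from each seed for each color, and from the stars of $\lceil pN/26\rceil$ failing anchors whenever a block has that many for some color.

The estimate for (3) does not use (2). So, except with inverse polynomial probability, an attempt either finds a set that violates (2), or has the properties of Lemmas 5.4 and 5.5. Our constants can be chosen to make this probability at most $n^{-5}$.

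If a violation is found, we repartition and start again with fresh colors. We also start again if too few pairs are attached. There are $O(n)$ repartitions, so with high probability the algorithm finishes correctly within $n\Lambda$ attempts. □

## 6 Proof of Proposition 1.3 on lower bounds

(1) Take the cylindrical grid with $r$ rows, each a cycle of length $r$, where $r$ is large and even. Every cut with at most three edges isolates a node of the first or last row. Replace each node of degree 4 by a 4-cycle, obtaining a cubic plane graph.

In this graph too, every cut with at most three edges isolates a node. Indeed, such a cut splits at most one new 4-cycle. If it splits one, move that cycle to a side containing at least two of its nodes. This gives a cut of the grid with at most three edges, at most one of which avoids the corresponding node of degree 4. Such a cut is empty. So one original side consisted of at most two nodes of the 4-cycle, and hence of exactly one.

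The line graph is therefore 4-connected. It is claw-free, so it is 2-tough. It is also planar, and the edges of the first row correspond to the nodes around one face. Pair opposite nodes of this face. Any two pairs cross, so at most one can be routed. Sending the $j$-th pair along its two columns and through row $j$ has constant congestion. Thus $\mathrm{OPT}=\Omega(r)=\Omega(\sqrt n)$.

(2) Add $\kappa$ universal nodes to this example. The graph is $\kappa$-connected, and at most $\kappa+1$ pairs can be routed.

(3) Put $h=\lceil2\tau\rceil$, and consider edge-disjoint paths in an $h$-edge-connected multigraph. For each end of each pair, attach a new node by $h$ parallel edges, and use one of these edges as a terminal in the line graph. This gives an equivalent MNDP instance in an $h$-connected claw-free graph, which is $\tau$-tough. This is also the reduction mentioned after Corollary 1.2.

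Routing with edge congestion $h$ in a connected graph is the special case in which every edge has $h$ parallel copies. Under the stated assumption, that problem has no $O((\log n)^{(1-\eta)/(h+1)})$-approximation for any fixed $\eta>0$ [4]. □
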